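\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Self-oscillating boundary layers and failure of the classical diffusion limit for gray radiative transfer equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the classical diffusion limit of the time-dependent gray radiative transfer equations (GRTEs), with the boundary temperature given by the Milne problem, is false in general when the opacity depends on temperature. In the counterexample the data are smooth and independent of the Knudsen number $\epsilon$, the inflow is constant in time, and the opacity is smooth, monotone and uniformly close to a constant. The Milne problem has a unique solution, but the true boundary layer oscillates for ever and shifts the interior temperature by an amount that does not vanish with $\epsilon$. For opacities $T^n$ with large $n$, we show that oblique illumination makes the Milne layer linearly unstable. Hence the factor $e^{C/\epsilon^2}$ in the known error bound for asymptotic-preserving neural networks (APNNs) is sharp. Without boundaries, the APNN loss is $O(\epsilon)$ near every smooth energy-conserving temperature field on which $\sigma'\neq0$. We determine the exact order of the weight that removes this second defect.
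\end{abstract}

\end{frontmatter}

\section{Introduction}

The gray radiative transfer equations (GRTEs) couple photon transport to the temperature of a material. They are a basic model in astrophysics and inertial confinement fusion, where the opacity varies strongly with temperature. When the Knudsen number $\epsilon$ is small, they are replaced by a nonlinear diffusion equation \cite{LPB}. Its boundary value is taken from a stationary half-space problem, the Milne problem \cite{Pom,DV2}. Reproducing this equation and this boundary value is the standard test of an asymptotic-preserving (AP) scheme \cite{LM}.

The recipe has been justified for linear transport \cite{BLP,BSS} and for stationary gray transfer \cite{DV1}. For time-dependent nonlinear models, the limit is known under monotonicity conditions on the opacity with well-prepared boundary data \cite{BGP}, and in a weak sense for some nonaccretive equations \cite{BGPS}. Steady layers with heat conduction are treated in \cite{GHM} under a spectral assumption. The counterexample of Wu and Guo \cite{WG} concerns the profile of the layer at a curved wall, and leaves the interior limit intact \cite{GW}. In astrophysics, Trujillo Bueno and Kneer \cite{TK} concluded from linear response computations that opacity fluctuations can drive instabilities in gray atmospheres. This is the closest precedent we know for the mechanism used below.

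More recently, AP neural networks (APNNs) have been built from micro-macro residuals \cite{JMW,LWX}. Li, Jiang, Sun, Xu and Zhou \cite{LJSXZ} extended them to the nonlinear GRTEs and added labeled data. They bounded the squared error by the loss times a constant of size $e^{C/\epsilon^2}$, and left boundary layers and temperature-dependent opacity for future work. The same residuals are used in \cite{RT,BF}. For the steady linear equation a bound uniform in $\epsilon$ is available \cite{LWX}, so one might take the exponential factor for an artifact of Gronwall's inequality.

In this work we show that it is not, and that the underlying diffusion limit can itself be wrong. In the gray case the Milne problem is linear in the optical depth, so it has exactly one bounded solution for every opacity. The classical argument assumes that the time-dependent layer relaxes to that solution. Our main theorem gives fixed smooth data for which the layer behaves instead like a van der Pol oscillator. The opacity rectifies the oscillation, and the interior temperature stays away from the predicted one. A second theorem proves linear instability for power-law opacities and ordinary oblique beams. A third shows that, without boundaries, the same rectification spoils the APNN loss, although it can then be cured by a weight.

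Section~\ref{sec2} recalls the model and its diffusion limit, and Section~\ref{sec3} the APNN loss. The results are stated in Section~\ref{sec4}, and Section~\ref{sec5} concludes. The proofs are in the appendices.

\section{The GRTEs and their diffusion limit}\label{sec2}

\subsection{The gray radiative transfer equations}

Fix $a,c,C_v>0$ and a smooth positive opacity $\sigma(T)$. Write $B(T)=\frac12acT^4$ and $\av f=\frac12\int_{-1}^1f\,d\mu$. In the slab $0<x<1$ the GRTEs are
\begin{equation}\label{grte}
\frac{\epsilon^2}{c}\partial_tI+\epsilon\mu\partial_xI=\sigma(T)\big(B(T)-I\big),\qquad
\epsilon^2C_v\partial_tT=2\sigma(T)\big(\av I-B(T)\big).
\end{equation}
We prescribe initial values $(I_{\rm in},T_{\rm in})$, and either periodicity in $x$ or the inflow
\[
I(t,0,\mu)=I_L(\mu)\quad(\mu>0),\qquad I(t,1,\mu)=I_R(\mu)\quad(\mu<0).
\]
Integration along characteristics expresses $I$ and $B(T)$ as averages of the data and of each other. Picard iteration therefore gives a unique global bounded solution $(I^\epsilon,T^\epsilon)$, and $I^\epsilon$, $B(T^\epsilon)$ stay between the extreme values of the data.

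\subsection{The Milne problem}

Let $E_j(y)=\int_0^1\mu^{j-2}e^{-y/\mu}d\mu$, and set
\[
k(y)=\tfrac12E_1(|y|),\qquad Kf(y)=\int_0^\infty k(y-y')f(y')\,dy'.
\]
Functions on subintervals are extended by zero. We have $k\in L^2$, $\int_{\mathbb R}k=1$, and $k(y)=\frac12\ln(1/|y|)+O(1)$ near $0$. Also
\[
K1=1-\tfrac12E_2,\qquad E_1(y)\le \frac{e^{-y}}y,\qquad E_2(y)\ge\frac{e^{-y}}{y+2}.
\]
We use two classical facts \cite{Hopf,Cha,CZ,BSS}. Here $H>0$ is Chandrasekhar's function, and $W(\mu)=\frac{\sqrt3}2\mu H(\mu)$ is a probability density on $(0,1)$.

\begin{itemize}
\item[(M1)] The Hopf function $q$ is continuous and increases from $G_0=1/\sqrt3$ to a finite limit $q_\infty$. The function $G(y)=y+q(y)$ satisfies $G=KG$ and $W(\mu)=\frac32\int_0^\infty G(y)e^{-y/\mu}dy$.
\item[(M2)] For smooth $\phi$ on $[0,1]$, the problem
\[
\mu\partial_\tau I_M=\av{I_M}-I_M\quad(\tau>0),\qquad I_M(0,\mu)=\phi(\mu)\quad(\mu>0)
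\]
has a unique bounded solution. It lies between $\min\phi$ and $\max\phi$, and tends to $\int_0^1W\phi$ exponentially as $\tau\to\infty$, uniformly in $\mu$. The function $B_M=\av{I_M}$ is continuous on $[0,\infty)$ and analytic on $(0,\infty)$, and $B_M(0)=\frac12\int_0^1H\phi$.
\end{itemize}

For $\phi=I_L$ we obtain an exact stationary solution of \eqref{grte}, the \emph{Milne layer}:
\begin{equation}\label{layer}
I^{\rm st}=I_M(\tau(x),\mu),\qquad B(T^{\rm st})=B_M(\tau(x)),\qquad \epsilon\tau'=\sigma(T^{\rm st}),\quad\tau(0)=0 .
\end{equation}

\subsection{The diffusion limit}

Matching \eqref{layer} with the interior expansion predicts that $T^\epsilon$ converges to the solution of
\begin{equation}\label{limit}
\partial_t(C_vT+aT^4)=\partial_x\Big(\frac{ac}{3\sigma(T)}\partial_xT^4\Big),\qquad B(T(t,0))=\int_0^1WI_L\,d\mu ,
\end{equation}
with the analogous condition at $x=1$. If $I_{\rm in}=B(T_{\rm in})$, the initial value is $T_{\rm in}$.

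\section{Asymptotic-preserving neural networks (APNNs)}\label{sec3}

For a trial triple $(\rho,g,T)$ put $I=\rho+\epsilon g$. The micro-macro residuals of \cite{LJSXZ} are
\begin{align*}
r_1&=\tfrac1c\partial_t\rho+\av{\mu\partial_xg}+\tfrac12C_v\partial_tT,\\
r_2&=\tfrac{\epsilon^2}c\partial_tg+\epsilon\mu\partial_xg-\epsilon\av{\mu\partial_xg}+\mu\partial_x\rho+\sigma(T)g,\\
r_3&=\epsilon^2C_v\partial_tT-2\sigma(T)\big(\rho-B(T)\big).
\end{align*}
Let $\|\cdot\|$ be the $L^2$ norm in all variables for $0<t<t_*$. The loss is
\[
L^\epsilon=\|r_1\|^2+\|r_2\|^2+\|r_3\|^2+\|\av g\|^2+L_b+L_i ,
\]
where $L_b$ and $L_i$ are the squared $L^2$ misfits of the boundary and initial data. The model-data loss adds the squared misfit of $T$ at finitely many labeled points.

For inflow conditions and temperatures in a fixed compact range, \cite[Theorem 4.1]{LJSXZ} gives
\begin{equation}\label{old}
\sup_{t\le t_*}\Big(\|(I-I^\epsilon)(t)\|_{L^2}^2+\|(T-T^\epsilon)(t)\|_{L^2}^2\Big)\le C(\epsilon)L^\epsilon,\qquad C(\epsilon)\le e^{C/\epsilon^2}.
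\end{equation}
When $\sigma$ depends on $T$, the error equations there acquire the term $(\sigma(T)-\sigma(T^\epsilon))(B(T^\epsilon)-I^\epsilon)$ and its angular average. These are $O(|T-T^\epsilon|)$ and only change $C$.

We call a loss \emph{reliable} if, along every sequence $\epsilon\to0$ of trial triples with $|I|$, $T$ and $1/T$ uniformly bounded, a vanishing loss implies $\|T-T^\epsilon\|\to0$.

\section{The convergence analysis}\label{sec4}

\subsection{Failure of the diffusion limit}

\begin{theorem}\label{main}
Let $a,c,C_v,\delta>0$. There exist $T_0,\gamma>0$, a smooth nondecreasing opacity $\sigma:(0,\infty)\to[1,1+\delta]$ and a smooth positive inflow $I_L(\mu)$, all independent of $\epsilon$, such that
\[
|I_L/B(T_0)-1|\le\delta,\qquad\int_0^1WI_L\,d\mu=B(T_0),
\]
and the following holds. Take $T_{\rm in}=T_0$ and $I_{\rm in}=I_R=B(T_0)$, so that \eqref{limit} predicts $T\equiv T_0$. Then, for every $t_*>0$,
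\begin{equation}\label{gap}
\liminf_{\epsilon\to0}\int_0^{t_*}\!\!\int_0^1|T^\epsilon-T_0|\,dx\,dt\ \ge\ \frac{\gamma\,t_*^2}{1+t_*}.
\end{equation}
The same statement holds with a nonincreasing opacity.
\end{theorem}

The proof is in Appendix A, and the mechanism is as follows. Grazing radiation heats an optically thin skin at the wall. When the skin warms, it becomes more opaque, emits more, and is warmed further by its own emission. The extra emission slowly drains the stored heat, which reverses the process. The resulting oscillation has time scale $\epsilon^2$. The skin emits most efficiently when it is hottest, so the effect on the interior does not average out.

\begin{corollary}\label{cor}
For the data of Theorem~\ref{main}, the Milne layer \eqref{layer}, with $\rho=\av{I^{\rm st}}$, has $r_1=r_2=r_3=\av g=0$ and $L^\epsilon=O(\epsilon)$. Nevertheless $\liminf_{\epsilon\to0}\|T^{\rm st}-T^\epsilon\|>0$.
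\end{corollary}

\begin{proof}
The layer satisfies \eqref{grte} and the left boundary condition. By (M2) it differs from $(B(T_0),T_0)$ by $O(e^{-c_1x/\epsilon})$ for some $c_1>0$. Thus $L_b+L_i=O(\epsilon)$ and $T^{\rm st}\to T_0$ in $L^1$. Now apply \eqref{gap}.
\end{proof}

\begin{remark}
No reweighting or reformulation of the interior residuals can make the loss reliable for these data, since the residuals vanish. Labels at fixed interior points do not help if they come from a scheme that reproduces \eqref{limit}. Nor can \eqref{limit} be repaired, for all convergent data, by another formula for the boundary value. Indeed $T^{\rm st}$ and $T^\epsilon$ are exact solutions whose data have the same limits.
\end{remark}

\subsection{Power-law opacities}

\begin{theorem}\label{power}
Let $\phi>0$ be smooth, and suppose that its Milne profile satisfies
\begin{equation}\label{bump}
\sup B_M>\max\{B_M(0),B_M(\infty)\}.
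\end{equation}
This holds whenever $\phi=1+\phi_1$ with $0\le\phi_1\in C_c^\infty(0,1/\sqrt3)$ and $\phi_1\not\equiv0$.

Let $\sigma=\sigma_*T^n$ with $\sigma_*>0$, and $I_L=B(T_0)\phi$. Let $n$ be sufficiently large, and then $T_0$ sufficiently small. There is $\lambda_0>0$ such that, for all small $\epsilon$, the linearization of \eqref{grte} at the Milne layer, with zero inflow, has an eigenvalue with real part at least $\lambda_0/\epsilon^2$. If the data are the traces of the Milne layer, every constant in \eqref{old} satisfies
\[
C(\epsilon)\ge e^{2\lambda_0t_*/\epsilon^2}.
\]
\end{theorem}

The proof is in Appendix B.

\subsection{Periodic boundary conditions}

Here $x\in\mathbb R/\mathbb Z$, $T_{\rm in}>0$ is smooth, and $I_{\rm in}=B(T_{\rm in})$. Trial triples are smooth and periodic, with $\av g=0$. Put $U(T)=\frac12C_vT+\frac1cB(T)$.

\begin{theorem}\label{bulk}
{\rm(i)} Let $\theta(t,x)>0$ be any smooth function such that $\theta(0,\cdot)=T_{\rm in}$, $\int U(\theta)\,dx$ is constant in time, and $\sigma'(\theta)$ never vanishes. For all small $\epsilon$ there is a trial triple with
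\[
\|T-\theta\|_{L^\infty}+\|I-B(\theta)\|_{L^\infty}\le C\sqrt\epsilon,\qquad L^\epsilon\le C\epsilon .
\]
{\rm(ii)} For every opacity, every $\epsilon\le1$, and every trial triple with $|I|,T,1/T\le M$,
\[
\|T-T^\epsilon\|^2+\|I-I^\epsilon\|^2\le C\big(L^\epsilon+\epsilon^{-1}\|r_3\|^2+\epsilon\big),
\]
where $C$ depends only on $M,\sigma,T_{\rm in},t_*,a,c,C_v$.

In particular, if $\sigma'$ never vanishes and $w(\epsilon)\ge0$, then $L^\epsilon+w(\epsilon)\|r_3\|^2$ is reliable if and only if $\liminf_{\epsilon\to0}\epsilon w(\epsilon)>0$.
\end{theorem}

The proof is in Appendix C. Part (i) covers the usual opacity $T^{-3}$. Part (ii) shows that Corollary~\ref{cor} is an effect of the wall.

\begin{remark}
Networks with $\tanh$ activation are dense in $C^1$ \cite{Hor}. At fixed $\epsilon$, mollifying the Milne layer in $x$ and then in $\mu$ changes its loss arbitrarily little. So the small losses in Corollary~\ref{cor} and Theorem~\ref{bulk}(i) are attained by networks. We do not claim that a particular training algorithm finds them.
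\end{remark}

\section{Conclusion}\label{sec5}

With a temperature-dependent opacity, unique solvability of the Milne problem does not justify the classical diffusion limit. The layer can oscillate, and then the interior temperature is different. The opacity in Theorem~\ref{main} is very steep on a short temperature interval, and the constant $\gamma$ we obtain is very small. For power laws we have proved linear instability only, without an explicit threshold for $n$. Finding that threshold, and the size of the shift for physical opacities, remains open.

\begin{appendices}

\section{Proof of Theorem~\ref{main}}

We may take $\delta$ small. In this appendix $C$, $c_0$ and the constants in $O(\cdot)$ are absolute, while $C_\delta$ depends only on $\delta$. None depends on time or on $\epsilon$. Two parameters $\eta>0$ and $\alpha\ne0$ are chosen small in terms of $\delta$, and then fixed.

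\subsection{The data}

Set
\[
\ell=e^{-1/\delta^2},\qquad h=\tfrac12\ell\ln(1/\ell)=\frac{\ell}{2\delta^2}\le\delta^2,\qquad\chi(z)=\min\{1,(2-z)_+\}.
\]
Note that $\int_0^\infty\chi=\frac32$. The function $e^{3\tau}\chi(\tau/\ell)$ is a continuous function of $e^{-\tau}\in[0,1]$. By the Weierstrass theorem, $\chi(\tau/\ell)$ is within $\frac12\ell e^{-3\tau}$ of a finite combination of the $e^{-j\tau}$, $j\ge3$. Replace each $e^{-j\tau}$ by a smooth average of $e^{-\tau/\mu}$ over $\mu$ close to $1/j$. This gives $\phi_0\in C_c^\infty(0,\frac12)$ with
\begin{equation}\label{source}
S(\tau):=\frac12\int_0^1\phi_0(\mu)e^{-\tau/\mu}d\mu,\qquad|S(\tau)-\chi(\tau/\ell)|\le\ell e^{-2\tau}.
\end{equation}
By (M1), $\bar\phi:=\int W\phi_0=3\int GS=O(\ell)$. Put $\phi=\phi_0-\bar\phi$ and $M=\max|\phi|$. Then $\int W\phi=0$.

Fix a smooth, odd, nondecreasing function $N$ with $N(b)=3b$ for $|b|\le\frac18$ and $N(b)=\frac12$ for $b\ge1$. Define
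\[
\Sigma=\tfrac12+N,\qquad\varsigma(u)=1+\delta\,\Sigma\Big(\frac{u-1-\frac32h}{\delta h}\Big).
\]
Thus $1\le\varsigma\le1+\delta$, and $\varsigma(u)=1$ for $u\le1$.

Define $T_0$ by $4aT_0^3=\eta C_v$. Take $|\alpha|\le\min\{\ell,\delta/M\}$, and set
\[
I_L=B(T_0)(1+\alpha\phi),\qquad\sigma(T)=\varsigma\big(\alpha^{-1}(T^4/T_0^4-1)\big).
\]
The sign of $\alpha$ decides the direction of monotonicity. Write
\[
I^\epsilon=B(T_0)(1+\alpha J),\quad B(T^\epsilon)=B(T_0)(1+\alpha u),\quad s=\frac{c\eta t}{\epsilon^2},\quad y=\frac x\epsilon .
\]
With $Y=1/\epsilon$ and $m(u)=(1+\alpha u)^{-3/4}$, Eq.~\eqref{grte} becomes
\begin{equation}\label{scaled}
\eta\partial_sJ+\mu\partial_yJ=\varsigma(u)(u-J),\qquad m(u)\partial_su=\varsigma(u)(\av J-u),\qquad0<y<Y .
\end{equation}
The left inflow is $\phi$, and all other data vanish. Hence $|u|,|J|\le M$ and $|\partial_su|+|\partial_s\varsigma(u)|\le C_\delta$. From now on $\varsigma$ stands for $\varsigma(u)$. We write $\tau=\int_0^y\varsigma$ for the optical depth at time $s$, and $\tau'$ for its value at $y'$.

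The logarithmic singularity of $k$ gives the following estimate. If $0\le y\le2\ell$, $|y-y'|\le d(y')\le8\ell$ and $|f|\le C$, then
\begin{equation}\label{rankone}
\int_0^{2\ell}k(d(y'))f(y')\,dy'=\frac h\ell\int_0^{2\ell}f\,dy'+O(\ell).
\end{equation}
Indeed, $k(d)=h/\ell+O(1+|\ln(d/\ell)|)$.

\subsection{Bounds uniform in time}

Define the attenuated beam and the emission of the skin $0\le y\le2\ell$ by
\[
\hat J_1=\mathbf 1_{\mu>0}\,\phi_0e^{-\tau/\mu},\qquad
\hat J_2=\frac1{|\mu|}\int_0^{2\ell}\mathbf 1_{\mu(y-y')>0}\,e^{-|\tau-\tau'|/|\mu|}(\varsigma u)(s,y')\,dy' .
\]

\begin{lemma}\label{bounds}
For all $s,y$ we have $|u|\le\chi(y/\ell)+Ch$. For $s\ge s_0:=\sqrt\eta$ we have $\av{|J-\hat J_1-\hat J_2|}\le C\ell$.
\end{lemma}

\begin{proof}
Split $J=J_1+J_2+J_3$. Each part solves a transport problem for $\eta\partial_s+\mu\partial_y+\varsigma$ with zero initial value and zero right inflow. The sources are $0$, $\varsigma u\mathbf 1_{y\le2\ell}$ and $\varsigma u\mathbf 1_{y>2\ell}$, and the left inflows are $\phi_0$, $0$ and $-\bar\phi$.

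For $i=1,2$, the difference $J_i-\hat J_i$ has zero inflow and source $-\eta\partial_s\hat J_i$. Since $|\tau-\tau'|\ge|y-y'|$ and $|\partial_s(\tau-\tau')|\le C_\delta|y-y'|$, we have
\[
|\hat J_1|+|\partial_s\hat J_1|\le C_\delta e^{-3y/2},\qquad|\partial_s\hat J_2|\le C_\delta,\qquad\hat J_2|_{s=0}=0 .
\]
Both $J_1$ and $\hat J_1$ vanish unless $0<\mu<\frac12$. Comparison along characteristics gives
\begin{equation}\label{frozen}
|J_1-\hat J_1|\le C_\delta\big(\eta+e^{-s/(4\eta)}\big)e^{-3y/2},\qquad|J_2-\hat J_2|\le C_\delta\eta ,
\end{equation}
because the right sides are supersolutions.

Suppose that, on a time interval starting at $0$, we have $|u|\le2$ for $y\le2\ell$ and $|u|\le1$ for $y>2\ell$. Then $\varsigma=1$ for $y>2\ell$. Put $V=\mathbf 1_{y>2\ell}\sup_s|u|$, with the supremum over this interval, and $D=4K\mathbf 1_{(0,2\ell)}$. Since $\varsigma\ge1$,
\[
\av{|J_2|}\le D,\qquad\av{|J_3|}\le C\ell E_2+KV .
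\]
By \eqref{scaled}, $u(s,y)$ is an integral of past values of $\av J(\cdot,y)$ against a positive density. This density is at most $4$ and has mass at most $1$. The transient in \eqref{frozen} therefore contributes at most $C_\delta\eta e^{-3y/2}$ to $|u|$. Using \eqref{source} and $\tau\ge y$, we get for small $\eta$
\begin{equation}\label{ineq}
|u|\le\chi(y/\ell)+C\ell E_2+D+KV .
\end{equation}

We have $D\le Ch$, $\|D\|_{L^2}\le C\ell$, and $D\le C\ell E_2$ for $y\ge1$. Let $D_1=D\mathbf 1_{y<1}$. The Cauchy--Schwarz inequality gives $KD_1\le C\ell E_2$. By \eqref{ineq},
\[
(1-K)V\le D_1+C\ell E_2\quad\text{on }(0,Y).
\]
Since $(1-K)1\ge\frac12E_2$, the function $D_1+C'\ell$ is a supersolution for a large absolute $C'$. The operator $K$ is positive and has norm less than $1$ on $L^\infty(0,Y)$. Hence $V\le D_1+C'\ell$, and so $KV\le C\ell$.

Now \eqref{ineq} gives $|u|\le\chi(y/\ell)+Ch$, which strictly improves the assumed bounds. As $u$ is uniformly Lipschitz in $s$ and starts at $0$, these bounds hold for all time. Finally $\av{|J_3|}\le C\ell$, and \eqref{frozen} gives the second assertion for small $\eta$.
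\end{proof}

In particular, $\varsigma\ne1$ only where $y<(1+\delta)\ell$ and $1\le u\le1+Ch$.

\subsection{Reduction to an oscillator}

Define
\[
P=\frac1\ell\int_0^{2\ell}u\,dy-\frac32,\qquad Q=\frac1\ell\int_0^{2\ell}\varsigma u\,dy-\frac32,\qquad\vartheta=\frac1\ell\int_0^{2\ell}(\varsigma-1)\,dy .
\]
A dot denotes $d/ds$.

\begin{lemma}\label{osc}
There are functions $\beta(s)$, $w(s)$ and a time $s_2\le C_\delta$ such that, for $s\ge s_2$, we have $|\beta|+|\dot\beta|+|w|\le C$ and
\begin{gather}
Q=\delta(\dot\beta+\beta),\qquad\vartheta=\delta\Sigma(\beta)+O(\delta^2),\qquad\dot w=-\beta+O(\delta),\label{osc1}\\
\int_s^{s+1}\beta N(\beta)\,ds'\ge c_0>0,\qquad\frac1\ell\int_0^{(1+\delta)\ell}|u-\chi(\tau/\ell)|\,dy\le C\delta^2.\label{osc2}
\end{gather}
\end{lemma}

\begin{proof}
Use Lemma~\ref{bounds}, \eqref{source}, \eqref{rankone} and $m=1+O(\ell)$. For $y\le2\ell$ and $s\ge s_0$ they give
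\begin{equation}\label{skin}
\partial_su=\varsigma\cdot\big[\chi(\tau/\ell)+h(Q+\tfrac32)-u\big]+O(\ell).
\end{equation}
Also $|u(s_0)|\le C_\delta\sqrt\eta\le\ell$. Integrate \eqref{skin} over the skin, noting that $\varsigma\,dy=d\tau$. Since $u=1+O(h)$ wherever $\varsigma\ne1$, we obtain
\begin{equation}\label{PQ}
\dot P=-Q+O(h),\qquad Q=P+\vartheta+O(h).
\end{equation}
As $0\le\vartheta\le2\delta$, both $P$ and $Q$ equal $-\frac32e^{s_0-s}+O(\delta)$. As long as $\varsigma\equiv1$, Eq.~\eqref{skin} gives $u\le1+Ch-e^{s_0-s}$. Thus $\varsigma\equiv1$ up to time $s_1=s_0+\ln(1/\delta)$, and $P,Q=O(\delta)$ afterwards.

On the core $y\le(1-\delta)\ell$ we have $\tau\le\ell$. There $b=(u-1-\frac32h)/(\delta h)$ satisfies
\[
\partial_sb=\varsigma\cdot(Q/\delta-b)+O(\delta),\qquad b(s_0)=\beta_0+O(\delta),\qquad\beta_0=-\frac{1+\frac32h}{\delta h}.
\]
Since $Q\le C\delta$, we have $b\le C$. Wherever $\varsigma\ne1$, we also have $b\ge-1$ and $Q=O(\delta)$. The factor $\varsigma$ may therefore be replaced by $1$, at the cost of $O(\delta)$.

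Define $\beta$ by $\dot\beta=Q/\delta-\beta$ and $\beta(s_0)=\beta_0$. Then $b=\beta+O(\delta)$ on the core. Outside the core, $\varsigma\ne1$ on a set of length at most $2\delta\ell$. Hence $\vartheta=\delta\Sigma(\beta)+O(\delta^2)$. With $w=P/\delta+\frac12+\beta$, Eq.~\eqref{PQ} yields the perturbed Li\'enard system
\begin{equation}\label{lienard}
\dot w=-\beta+O(\delta),\qquad\dot\beta=w+N(\beta)-2\beta+O(\delta),\qquad s\ge s_0 .
\end{equation}
This proves \eqref{osc1}. Since $P/\delta$ and $Q/\delta$ are bounded after $s_1$, so are $\beta$, $\dot\beta$ and $w$ after some time $s_2\le C_\delta$.

Let $\mathcal V=w^2+w\beta+\beta^2\ge\frac34\beta^2$. Where $\mathcal V\le10^{-2}$ we have $|\beta|\le\frac18$, and \eqref{lienard} gives $\dot{\mathcal V}=\mathcal V+O(\delta)$. Initially $\mathcal V>10^{-2}$. Hence, for small $\delta$, $\mathcal V\ge10^{-2}$ at all times.

Suppose $|\beta|\le0.01$ on an interval of length one. Then $|w|\ge0.09$ there. So $\dot\beta=w+\beta+O(\delta)$ has one sign and modulus at least $0.07$, which is impossible. Thus $|\beta|$ exceeds $0.01$ somewhere in each unit interval. Together with $|\dot\beta|\le C$, this proves the first part of \eqref{osc2}.

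On the core, $u-\chi(\tau/\ell)=O(h)$ for $s\ge s_2$. For $|y-\ell|\le\delta\ell$ we always have $\chi(\tau/\ell)=1+O(\delta)$, so \eqref{skin} gives $u=1+O(\delta)$ after $s_1$. This proves the second part.
\end{proof}

For $s\ge s_2$ and integers $j$, the lemma gives $\int_s^{s+j}|\beta|\ge2c_0j$ and $|\int_s^{s+j}\beta|\le C+C\delta j$. So $\beta$ rises above $c_0/2$ and falls below $-c_0/2$ in every late interval of a fixed length. This is the oscillation of the wall temperature.

\subsection{Rectification}

Define the adjoint Milne solution by
\[
\psi(y,\mu)=\frac1{|\mu|}\int_0^\infty\mathbf 1_{\mu(y'-y)>0}\,e^{-|y-y'|/|\mu|}G(y')\,dy'.
\]
By (M1), $\av\psi=G$ and $\mu\partial_y\psi=\psi-G$. At $y=0$, $\mu\psi$ equals $\frac23W$ for $\mu>0$ and vanishes for $\mu<0$. As $y\to\infty$, $\psi-(y+q_\infty+\mu)\to0$ uniformly in $\mu$.

Differentiating $G=KG$ gives $q'=G_0k-\frac12E_2+k*dq$ on $(0,\infty)$. Since $dq$ is a finite measure, $q'\in L^2$. Then $k*dq$ is bounded, so
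\begin{equation}\label{Gprime}
G'=G_0k+O(1).
\end{equation}
Integration by parts gives
\begin{equation}\label{psi}
\psi-G=\begin{cases}\int_0^\infty G'(y+r)e^{-r/\mu}dr,&\mu>0,\\[2pt]
-G_0e^{-y/|\mu|}-\int_0^yG'(y-r)e^{-r/|\mu|}dr,&\mu<0.\end{cases}
\end{equation}
Both integrals are $O(|\mu|^{1/2})$, by \eqref{Gprime} and the Cauchy--Schwarz inequality.

\begin{lemma}\label{pump}
Let $R(s)=-\int_0^Y(\varsigma-1)\av{(\psi-G)J}\,dy$. Then $\int_0^sR\ge\gamma_0s-C_\delta$ for all $s\ge0$, where $\gamma_0=\frac14G_0c_0\ell^2$.
\end{lemma}

\begin{proof}
Let $s\ge s_2$ and $y\le(1+\delta)\ell$. By Lemma~\ref{bounds}, we may replace $J$ by $\hat J_1+\hat J_2$ in $\av{(\psi-G)J}$ with error $O(\ell)$. By \eqref{psi}, \eqref{source}, \eqref{Gprime} and \eqref{rankone},
\[
\av{(\psi-G)\hat J_1}=\int_0^\infty G'(y+r)S(\tau+r)\,dr=\frac{G_0h}\ell\int_y^{2\ell}\varsigma\,\chi(\tau'/\ell)\,dy'+O(\ell).
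\]
Since $|\hat J_2|\le C\ell/|\mu|$, the two integrals in \eqref{psi} contribute $O(\ell)$ when paired with $\hat J_2$. Therefore
\[
\av{(\psi-G)\hat J_2}=-G_0\int_y^{2\ell}k(y+\tau'-\tau)\,\varsigma u\,dy'+O(\ell)=-\frac{G_0h}\ell\int_y^{2\ell}\varsigma u\,dy'+O(\ell).
\]
The integral of $\varsigma u-\varsigma\chi(\tau'/\ell)$ over $(0,2\ell)$ is $\ell Q$. Its integral over $(0,y)$ is $O(\delta^2\ell)$, by \eqref{osc2}. As $\ell=2\delta^2h$, we find
\[
\av{(\psi-G)J}=-G_0h\big(Q+O(\delta^2)\big).
\]
Hence $R=G_0h\ell\,\vartheta\,(Q+O(\delta^2))$. Now \eqref{osc1} gives
\[
\frac{2R}{G_0\ell^2}=\Sigma(\beta)(\dot\beta+\beta)+O(\delta)=\frac d{ds}\Big(\int_0^\beta\Sigma-\frac w2\Big)+\beta N(\beta)+O(\delta).
\]
Integrate, use \eqref{osc2}, and take $\delta$ small compared with $c_0$. Before time $s_2$ we have $|R|\le C_\delta$.
\end{proof}

\subsection{Passage to the interior}

Let $Z(y)=(y+q_\infty)(1-\epsilon y)^2$ and
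\[
\Psi=\psi-(y+q_\infty+\mu)+Z+\mu Z'.
\]
Then $\mu\partial_y\Psi=\Psi-\av\Psi+\mu^2Z''$, with $|Z''|\le C\epsilon$ and $|\Psi|\le C/\epsilon$. Moreover $\Psi=\psi+O(\epsilon)$ on the skin, and $\Psi(Y,\cdot)\to0$ uniformly as $\epsilon\to0$. Put
\[
A(s)=\int_0^Y\Big(\eta\av{J\Psi}+\av\Psi\int_0^um\Big)dy,\qquad A(0)=0 .
\]
Testing \eqref{scaled} with $\Psi$ and $\av\Psi$ gives
\[
\dot A=-\int_0^Y(\varsigma-1)\av{(\Psi-\av\Psi)J}\,dy+\int_0^YZ''\av{\mu^2J}\,dy-\av{\mu J\Psi}\Big|_{y=0}^{y=Y}.
\]
At $y=0$ we have $\av{\mu J\psi}=\frac13\int W\phi=0$. Since $|J|\le M$, it follows that
\[
\dot A=R+\int_0^YZ''\av{\mu^2J}\,dy+o(1)\qquad(\epsilon\to0),
\]
uniformly in $s$. Multiply by $s_*-s$, where $s_*=c\eta t_*/\epsilon^2$, and integrate over $(0,s_*)$. Lemma~\ref{pump} gives
\[
\big(\tfrac12\gamma_0-o(1)\big)s_*^2\le C\big(\epsilon^{-1}+\epsilon s_*\big)\int_0^{s_*}\!\!\int_0^Y\big(|u|+\av{|J|}\big)\,dy\,ds .
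\]
Integrating $\eta\partial_s|J|+\mu\partial_y|J|+\varsigma|J|\le\varsigma|u|$ shows that $\iint\av{|J|}\le2\iint|u|+Ms_*$. The term $Ms_*$ contributes $o(s_*^2)$. Finally, $dy\,ds=c\eta\epsilon^{-3}dx\,dt$ and $|T^\epsilon-T_0|\ge\frac18|\alpha|T_0|u|$. This proves \eqref{gap}.\qed

\section{Proof of Theorem~\ref{power}}

\emph{Oblique beams.} Let $\phi=1+\phi_1$ as in the statement. By (M2),
\[
B_M(0)-B_M(\infty)=\frac12\int_0^1(1-\sqrt3\mu)H\phi_1\,d\mu>0 .
\]
The function $v=B_M-1$ has $v(0)>0$, and $v-Kv=\frac12\int\phi_1e^{-\tau/\mu}d\mu$ is Lipschitz. Hence
\[
v(\tau)-v(0)=v(0)\int_0^\tau k+\int_0^\infty\big(k(\tau-r)-k(r)\big)\big(v(r)-v(0)\big)dr+O(\tau).
\]
As $\tau\to0$, the kernel difference has $L^1$ norm $O(\tau|\ln\tau|)$, and norm $O(\tau)$ outside any fixed neighborhood of $r=0$. By continuity of $v$, the second integral is $o(\tau|\ln\tau|)$. So $v(\tau)>v(0)$ for small $\tau>0$, and \eqref{bump} holds.

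\emph{The eigenvalue problem.} By changing $T_0$ we may assume $\max B_M=1$. By \eqref{bump} and analyticity, the maximum is attained at finitely many points $\tau_1,\dots,\tau_d>0$. Set
\[
p=n/4,\qquad\eta=4aT_0^3/C_v,\qquad s=c\eta\sigma(T_0)t/\epsilon^2,\qquad\varsigma=B_M^p,\qquad m=B_M^{-3/4}.
\]
Use the optical depth $\tau\in(0,\Theta)$ of the Milne layer as coordinate. Note that $\Theta\to\infty$ as $\epsilon\to0$. A perturbation $B(T_0)e^{\lambda s}(f,b)$ of $(I,B(T))$ solves the linearized equations if and only if
\[
\mu\partial_\tau f+\Big(1+\frac{\eta\lambda}\varsigma\Big)f=b+p\,\frac{B_M-I_M}{B_M}\,b,\qquad b=\omega\av f,\qquad\omega=\frac\varsigma{\varsigma+m\lambda}.
\]
Solve for $f$ with zero inflow. This gives an equation $v=\mathcal Tv$ for $v=\av f\in L^\infty(0,\Theta)$, where $\mathcal T$ is analytic in $\operatorname{Re}\lambda>0$. For $\eta=0$ we have $\mathcal Tv=K(\omega v)+p\mathcal M(\omega v)$, with kernel
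\[
\mathcal M(\tau,\tau')=\frac1{2B_M(\tau')}\int_{\mu(\tau-\tau')>0}\frac{B_M(\tau')-I_M(\tau',\mu)}{|\mu|}\,e^{-|\tau-\tau'|/|\mu|}\,d\mu .
\]
In this appendix $C$ depends on $\phi$. Clearly $|\mathcal M(\tau,\tau')|\le Ck(\tau-\tau')$. For $\eta>0$, the attenuation has an extra factor $e^{-z}$, where $\operatorname{Re}z\ge0$ and $|z|\le\eta|\lambda||\tau-\tau'|/(|\mu|\inf\varsigma)$. Since $|\omega|\le1$, this changes $\mathcal T$ by at most
\begin{equation}\label{etaerr}
Cp\eta|\lambda|/\inf\varsigma
\end{equation}
in norm, uniformly in $\Theta$.

Because $B_M$ is bounded and smooth for $\tau>0$, integration along rays shows that $(B_M-I_M)/\mu=\partial_\tau I_M$ is bounded for $\tau$ in compact subsets of $(0,\infty)$. For $\tau'$ in such a set, $\mathcal M$ is therefore bounded and uniformly continuous on each side of the diagonal. Its jump across the diagonal is $B_M'/B_M$, which vanishes at $\tau_j$. Consequently
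\begin{equation}\label{cont}
\sup_\tau|\mathcal M(\tau,\tau')-\mathcal M(\tau,\tau_j)|\to0\quad\text{as }\tau'\to\tau_j .
\end{equation}
For $\mu<0$, $I_M(\tau_j,\mu)$ is an average of $B_M$ over $(\tau_j,\infty)$, so it is less than $1$. Hence
\[
\mathcal M(\tau_j,\tau_j)=\frac12\int_{-1}^0\frac{1-I_M(\tau_j,\mu)}{|\mu|}\,d\mu>0 .
\]
Put $\Lambda_0=\min_j\mathcal M(\tau_j,\tau_j)/(2d)$.

\emph{The limit $p\to\infty$.} Choose disjoint compact intervals $X_j\subset(0,\infty)$ centered at $\tau_j$, with union $X$. Let $z_p=\int_X\varsigma/m$. Since $B_M'(\tau_j)=0$, we have $C^{-1}p^{-1/2}\le z_p\le C$. The probability measures $d\nu_p=\mathbf 1_X\varsigma\,d\tau/(mz_p)$ concentrate at the points $\tau_j$. Outside $X$, $\varsigma$ is exponentially small in $p$, uniformly in $\tau$.

Consider any sequence with $p\to\infty$, $\eta\le p^{-3}\inf\varsigma$ and $\Theta>\max X$. Pass to a subsequence along which $\nu_p(X_j)\to\nu_j$. Put $\lambda=pz_p\Lambda$, with $\Lambda$ in a compact subset of the open right half-plane. Then $|\lambda|\to\infty$. Hence $\omega\to0$ and $p\omega=(1+o(1))\varsigma/(mz_p\Lambda)$ uniformly. By \eqref{etaerr} and \eqref{cont},
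\[
\mathcal Tv=\frac1\Lambda\sum_j\mathcal M(\cdot,\tau_j)\int_{X_j}v\,d\nu_p+\mathcal R(\Lambda)v,
\]
where $\mathcal R$ is analytic and tends to $0$ in norm, locally uniformly in $\Lambda$. So $\mathcal T$ has a nonzero fixed point whenever
\[
\det\Big(\Lambda\delta_{ij}-\int_{X_i}(1-\mathcal R(\Lambda))^{-1}\mathcal M(\cdot,\tau_j)\,d\nu_p\Big)=0 .
\]
This determinant converges locally uniformly to the characteristic polynomial of the matrix $(\nu_i\mathcal M(\tau_i,\tau_j))$. The trace of that matrix is at least $2d\Lambda_0$, so it has an eigenvalue with real part at least $2\Lambda_0$. By Hurwitz's theorem, the determinant eventually has a zero with $\operatorname{Re}\Lambda\ge\Lambda_0$.

The sequence was arbitrary. Hence, for all large $p$, all $\eta\le p^{-3}\inf\varsigma$ and all $\Theta>\max X$, there is an eigenvalue with $\operatorname{Re}\lambda\ge pz_p\Lambda_0$. We take $\lambda_0=c\eta\sigma(T_0)pz_p\Lambda_0$.

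\emph{The constant in \eqref{old}.} Fix $\epsilon$. Add $\kappa$ times the real or the imaginary part of the growing mode to $(I^{\rm st},T^{\rm st})$, and set $\rho=\av I$. The interior residuals are $O(\kappa^2)$, and the boundary misfit is zero. Add the two resulting inequalities \eqref{old}, divide by $\kappa^2$, and let $\kappa\to0$. The squared norm of the mode at time $t_*$ is then at most $C(\epsilon)$ times its squared norm at time $0$.\qed

\section{Proof of Theorem~\ref{bulk}}

\emph{Part (i).} We cancel the error in the flux by the mean of a product of fast waves, as in one step of convex integration \cite{DS}. Fix a small $\kappa_0>0$, and choose $n\in2\pi\mathbb Z$ with $\kappa=\epsilon n\in[\kappa_0/2,\kappa_0]$. Let $\varphi=nx-n^2t$, and let a bar denote the mean over $\varphi$. Define
\[
\mathcal Lf=\sigma(\theta)f+\partial_\varphi\big(\kappa\mu f-\kappa\av{\mu f}-\kappa^2f/c\big).
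\]
For small $\kappa_0$, a Neumann series inverts $\mathcal L$ on trigonometric polynomials of degree at most two in $\varphi$. The inverse depends smoothly on $(t,x,\kappa)$. It preserves the condition $\av f=0$, and bounded analyticity in $|\mu|<2$. Set
\[
g_1=\mathcal L^{-1}(\mu\sin\varphi),\qquad F_1=\av{\mu g_1},\qquad\tfrac12C_vT_1=F_1-\tfrac1c\cos\varphi .
\]
At $\kappa=0$ we have $F_1=\sin\varphi/(3\sigma(\theta))$. Thus $\overline{T_1F_1}$ is positive and bounded below for small $\kappa_0$. For an amplitude $A(t,x)$ let
\[
g_2=-\mathcal L^{-1}\big(\mu\partial_xB(\theta)+\sigma'(\theta)A^2T_1g_1\big),\qquad F_2=\av{\mu g_2}.
\]
Then
\[
\sigma(\theta)\overline{F_2}=-\tfrac13\partial_xB(\theta)-\sigma'(\theta)A^2\,\overline{T_1F_1}.
\]
By the energy condition, there is a smooth periodic $F$ with $\partial_tU(\theta)+\partial_xF=0$. Add to $F$ a large constant of the sign of $-\sigma'(\theta)$. The equation $\overline{F_2}=F$ then has a smooth solution $A\ge1$. Define
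\[
\rho=B(\theta)+n^{-1/2}A\cos\varphi,\qquad g=n^{1/2}Ag_1+g_2,\qquad\hat T=\theta+n^{-1/2}AT_1 .
\]

In the residual $r_1$ of $(\rho,g,\hat T)$, the terms of order $n^{3/2}$ cancel, and so does the mean. What remains is a mean-free trigonometric polynomial in $\varphi$. Its coefficients and their time derivatives are $O(n)$. Since $\partial_t\varphi=-n^2$, its time integral is $O(n^{-1})$. Define $T$ by $r_1=0$ and $T(0)=\hat T(0)$. Then $T=\hat T+O(n^{-1})$ and $\partial_tT=O(n^{3/2})$. Expanding $\sigma(T)$ gives
\[
r_2=n^{1/2}A(\mathcal Lg_1-\mu\sin\varphi)+\big(\mathcal Lg_2+\mu\partial_xB(\theta)+\sigma'(\theta)A^2T_1g_1\big)+O(\sqrt\epsilon)=O(\sqrt\epsilon).
\]
The quantities $r_3$, $T-\theta$ and $I-B(\theta)$ are also $O(\sqrt\epsilon)$. This proves (i).

\emph{Part (ii).} We use mollification and quadratic commutator bounds, in the spirit of \cite{CET}. Let $\Delta=L^\epsilon+\epsilon^{-1}\|r_3\|^2+\epsilon$ and $D=(\Delta/\epsilon)^{1/2}\ge1$. We may assume $\Delta\le1$ and $\epsilon^2<t_*$. Testing $r_1$ with $\rho$ and $r_2$ with $g$ gives
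\begin{multline*}
\frac d{dt}\int\Big(\frac{\av{I^2}}{2c}+\frac{C_v}2\int_0^TB\Big)dx+\int\Big(\sigma\av{g^2}+\frac{C_v}2(\rho-B(T))\partial_tT\Big)dx\\
=\int\big(\rho r_1+\av{gr_2}\big)dx .
\end{multline*}
Substitute $2\sigma(\rho-B(T))=\epsilon^2C_v\partial_tT-r_3$ and apply Young's inequality. This yields
\begin{equation}\label{diss}
\|g\|+\epsilon\|\partial_tT\|+\epsilon^{-1}\|I-B(T)\|\le CD .
\end{equation}
Put $E=\rho/c+\frac12C_vT$, $F=\av{\mu g}$ and $\Pi=3\av{\mu^2I}$. Then $|F|\le C/\epsilon$, and
\begin{equation}\label{moments}
\partial_tE+\partial_xF=r_1,\qquad\tfrac{\epsilon^2}c\partial_tF+\tfrac13\partial_x\Pi+\sigma F=\av{\mu r_2}.
\end{equation}

For $t\le t_*-\epsilon^2$, write $\tilde v(t)=\epsilon^{-2}\int_t^{t+\epsilon^2}v$. By \eqref{diss}, a time shift of at most $\epsilon^2$ changes $T$ by at most $C\epsilon D$ in $L^2$. Also, $\epsilon^2\partial_t\tilde F$ is a difference of two translates of $F$. Hence
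\begin{equation}\label{moll}
\|\tilde\Pi-B(T)\|+\|\tilde E-U(T)\|\le C\epsilon D,\qquad\|\partial_x\tilde\Pi\|\le CD .
\end{equation}
Choose $\Phi$ with $\Phi'(B(T))=1/(3\sigma(T))$ on the relevant range of temperatures, and with $\Phi'$ bounded and Lipschitz on $\mathbb R$. Average the second equation in \eqref{moments} and divide by $\sigma=\sigma(T)$. We get
\begin{equation}\label{fick}
\tilde F+\partial_x\Phi(\tilde\Pi)+\tfrac{\epsilon^2}c\partial_t(\tilde F/\sigma)=\av{\mu\tilde r_2}/\sigma+e,
\end{equation}
where
\[
e=\big(\tilde F-\widetilde{\sigma F}/\sigma\big)+\big(\Phi'(\tilde\Pi)-\Phi'(B(T))\big)\partial_x\tilde\Pi+\tfrac{\epsilon^2}c\tilde F\,\partial_t(1/\sigma).
\]
Each term pairs a factor of size $\epsilon D$ in $L^2$ with one of size $D$. Thus $\|e\|_{L^1}\le C\epsilon D^2=C\Delta$. The same estimates hold for the exact solution, which is smooth and has zero residuals.

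Let $[\cdot]$ denote the difference between trial and exact quantities. Let $\partial_x^{-1}v$ be the mean-free primitive of $v-\int v\,dx$, and put $\xi=\partial_x^{-1}[\tilde E]$. By \eqref{diss} and \eqref{moments},
\[
|\xi|\le C,\qquad\|\partial_t\xi\|\le CD,\qquad\|\xi(0)\|_{L^2}^2+\sup_t\Big|\int[\tilde E]\,dx\Big|^2\le C\Delta,
\]
and
\[
\frac12\frac d{dt}\int\xi^2dx=\int\xi\big(\partial_x^{-1}\tilde r_1-[\tilde F]\big)dx .
\]
Insert \eqref{fick} and integrate over $(0,t)$. The terms are estimated as follows.
\begin{itemize}
\item The term with $\Phi$ equals $-\iint\partial_x\xi\,[\Phi(\tilde\Pi)]$. Both $U$ and $\Phi\circ B$ have positive derivatives. By \eqref{moll}, this term is at most $C\Delta-C^{-1}\iint[T]^2$.
\item After integration by parts in time, the term with $\epsilon^2\partial_t$ is at most $C(\epsilon+\epsilon^2D^2)\le C\Delta$.
\item The term with $[e]$ is at most $C\Delta$, because $\xi$ is bounded.
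\item The terms with $r_1$ and $r_2$ are at most $C\Delta+\iint\xi^2$.
\end{itemize}
Gronwall's inequality gives $\iint[T]^2\le C\Delta$ up to time $t_*-\epsilon^2$. The remaining strip contributes at most $C\epsilon^2$. The bound for $I$ follows from \eqref{diss}.

\emph{The weight.} If $\liminf\epsilon w(\epsilon)>0$, part (ii) gives reliability. Otherwise $\epsilon w(\epsilon)\to0$ along a sequence. Apply part (i) to $\theta=T_{\rm in}$, and to the field defined by $U(\theta)=U(T_{\rm in})+\nu t\sin2\pi x$ with small $\nu>0$. Both weighted losses tend to zero, but the two temperature errors cannot both do so.\qed

\end{appendices}

\end{document}
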